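# Sharp dimension-free rates for the test points of randomized methods in nonsmooth saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonsmooth convex minimization, double averaging makes every test point as accurate as a running average, at the rate $O(1/\sqrt t)$. We determine how much of this property survives in Lipschitz convex–concave problems on compact convex sets in Euclidean space. The oracle is exact, accuracy is measured by the duality gap, and all rates are worst-case and dimension-free. For $0<a\le b$, a method can have test points of accuracy $O(t^{-a})$ and separately reported points of accuracy $O(t^{-b})$ if and only if $b\le 1/2$ and $2a+b\le1$. A deterministic subgradient method attains the boundary without logarithmic factors. The lower bound holds for randomized methods with any fixed positive success probability, any fixed number of parallel queries, and any local oracle. Hence the optimal rate for all test points simultaneously is $\Theta(t^{-1/3})$, with or without randomization. Randomization does improve the expected gap, whose optimal rate is $\Theta(t^{-2/5})$. We obtain the exact order of every positive moment of the gap except the second, for which we obtain the exponent.

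## 1 Introduction

This work studies the points that a multi-agent system actually visits while it solves an optimization problem. When subgradients are measured by operating the system, each test point is a decision that must be implemented. A guarantee for a running average then says little about the quality of operation.

For *minimization problems*, this difficulty can be removed without changing the rate. The subgradient method with double averaging of Nesterov and Shikhman [2] has error $O(1/\sqrt t)$ at every test point. Liu, Li and Shi [1] extended it to networks. They treated coupled costs directly and coupled constraints through dual decomposition, so that in both cases the agents minimize one convex function.

For *saddle-point problems*, two groups of agents have opposite objectives. This model includes Lagrangian formulations and competition between networks [3, 4]. Running averages still have duality gap $O(1/\sqrt t)$ [5, 6], but the test points can cycle. Iterative regularization [7] restores convergence. Balancing its bias $\lambda$ against the distance $1/(\lambda\sqrt t)$ to the regularized solution gives the rate $t^{-1/4}$.

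In another line of research, last-iterate rates have been studied under smoothness. There, a gap between last and averaged iterates is known for a restricted class of methods [8], but better algorithms close it [9]. For linear utilities, average play can be converted into actual play [10]. Anytime bounds with noisy gradients are developed in [11, 12], and bandit feedback provably slows the last iterate [13]. These results leave open whether an exact subgradient oracle imposes any such cost on a method that is free to randomize.

This paper makes two contributions.

- We prove a lower bound that charges each query according to its own duality gap (Theorem 2). On the hard instances, an accurate test point reveals little, although the oracle has no noise. The bound covers randomized and parallel methods and every local oracle.
- We develop a subgradient method that matches this bound up to constants (Theorem 1). A fixed linear filter controls the residual at every iteration without a logarithmic loss. Together, the two results give the full tradeoff between test points and reports (Theorem 3) and the optimal moment rates (Theorem 4).

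**Table 1.** Dimension-free rates for Lipschitz problems with an exact oracle. The lower bounds proved here allow randomization.

| Problem | Quantity | Rate | Reference |
|---|---|---|---|
| Minimization | Every test point | $\Theta(t^{-1/2})$ | [1, 2, 5] |
| Saddle point | Reported point | $\Theta(t^{-1/2})$ | [5, 6] |
| Saddle point | Every test point | $\Theta(t^{-1/3})$ | Theorems 1, 3 |
| Saddle point | Every test point, given $O(t^{-1/2})$ reports | $\Theta(t^{-1/4})$ | Theorems 1, 3 |
| Saddle point | Expected gap at round $t$ | $\Theta(t^{-2/5})$ | Theorem 4 |
| Saddle point | Sum of gaps over $T$ rounds | $\Theta(T^{3/5})$ | Theorem 4 |

*Notation.* All norms are Euclidean. The operations $|x|$, $x_+=\max(x,0)$ and $x_-=(-x)_+$ act coordinatewise, as does subtraction of a scalar. The letter $C$ denotes an absolute constant that may change from line to line. Constants $C_p,c_p,c_a>0$ depend only on their subscripts.

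## 2 Problem Statement and Preliminaries

### 2.1 Problem statement

Consider
$$\min_{x\in X}\max_{y\in Y}f(x,y).$$
Write $z=(x,y)$, $Z=X\times Y$ and $F(z)=\partial_xf(z)\times\partial_y(-f)(z)$.

**Assumption 1.** The sets $X,Y$ are compact and convex, $0\in Z$, and $\operatorname{diam}Z\le D$. The function $f$ is finite on the whole space, convex in $x$ and concave in $y$. Every $g\in F(z)$ with $z\in Z$ satisfies $\|g\|\le L$.

Accuracy is measured by the duality gap
$$G(z)=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y).$$

A *method* knows $X,Y,L,D$. In round $t$ it chooses $n$ test points in $Z$ and receives the oracle's answers. It may then name a report $\hat z_t\in Z$, which it need not test. Its choices are arbitrary measurable functions of earlier answers and a random seed. We write $G_t$ for the largest gap among the test points of round $t$.

An oracle is *local* if its answers at $z$ coincide for any two functions that agree near $z$. Function values, least-norm subgradients and all existing derivatives are local information. Our lower bounds hold for every local oracle. Our algorithms use $n=1$ and need only an arbitrary element of $F(z)$.

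### 2.2 Basic properties of the gap

The operator $F$ is monotone. Convexity and concavity give
$$f(x,y')-f(x',y)\le\langle g,z-z'\rangle\qquad\text{for }g\in F(z).$$
Consequently, for $z_j\in Z$ and $g_j\in F(z_j)$,
$$G\Big(\frac1s\sum_{j=1}^sz_j\Big)\le\max_{z'\in Z}\frac1s\sum_{j=1}^s\langle g_j,z_j-z'\rangle.\tag{1}$$
The function $G$ is $2L$-Lipschitz on $Z$ and is at most $LD$. In Sections 3 and 4 we rescale so that $L=D=1$.

Let $\Pi$ be the projection onto $Z$. For any $u=(u_x,u_y)$, let $\mathcal J(u)$ be the unique saddle point on $Z$ of
$$f(x,y)+\tfrac12\|x-u_x\|^2-\tfrac12\|y-u_y\|^2,$$
and put $\rho(u)=\|u-\mathcal J(u)\|$. At $z^*=\mathcal J(u)$ there is a $g^*\in F(z^*)$ such that
$$\langle u-z^*-g^*,z'-z^*\rangle\le0\qquad\text{for all }z'\in Z.\tag{2}$$
By (1) and (2), $G(\mathcal J(u))\le\rho(u)$.

## 3 Subgradient Algorithm with Residual Filtering

### 3.1 Development of the algorithm

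All oracle calls occur in an inner loop. Given a center $u$ and an integer $m\ge2$, set $\eta=1/m$ and compute
$$z^0=\Pi(u),\qquad z^{j+1}=\Pi\big((1-\eta)z^j+\eta(u-g^j)\big),\qquad g^j\in F(z^j),\tag{3}$$
for $0\le j<m$. The output is
$$\mathcal T=\frac12\Big(z^m+\frac1m\sum_{j<m}z^j\Big).$$

The test points $z^j$ are accurate whenever the residual $u-\mathcal T$ is small. The outer loop must therefore move the center while keeping this residual small at all times. It does so with the weights
$$K(s)=\frac12+\kappa\sum_{H\in\mathcal H}H^{-1/2}\Big(1-\frac sH\Big)_+,\qquad \mathcal H=\{1,2,4,\dots\},\quad\kappa=2^{-13}.\tag{4}$$
These weights decrease from $K(0)<1$ to the limit $1/2$.

**Algorithm 1.** Choose $a\in[1/4,1/3]$. Initialize the center $u_0$ and the report at $0$. For each stage $i=1,2,\dots$, perform the following steps.

1. Set $m=4^i$, $\lambda=2^{-i(1/a-2)}$ and $N=\lceil2^{16}/\lambda\rceil$.
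2. For $k=0,\dots,2N-1$, run (3) with center $u_k$ and call its output $\mathcal T_k$. With $v^\circ=u_0-(1-\lambda)\mathcal T_0$, set
$$v_k=u_k-(1-\lambda)\mathcal T_k-(1-k/N)_+v^\circ,\tag{5}$$
$$u_{k+1}=u_0-\sum_{l=0}^kK(k+1-l)v_l.\tag{6}$$
3. Replace the report by the mean of the test points generated for $N\le k<2N$. Start the next stage from $u_{2N-1}$.

**Remark 1.** Every operation is a linear combination or a projection onto $X\times Y$. Each player can therefore run its own block from its own partial subgradients, without exchanging messages.

### 3.2 Relation to existing results

The inner loop approximates a proximal step, and the factor $1-\lambda$ is a regularization as in [7]. With $K\equiv1/2$, update (6) would be a Krasnosel'skii–Mann iteration. Combining such an iteration with an inner gradient loop is the idea of Lookahead [14, 15].

Our analysis compares averages over windows of increasing length, as in last-iterate proofs for minimization [16]. Comparisons of this kind usually lose a logarithm. The decaying part of (4) makes the losses summable over the scales. The last term of (5) lets each stage start with zero residual.

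## 4 Convergence Properties Analysis

### 4.1 Basic convergence analysis

**Lemma 1.** Let $\delta=m^{-1/2}$. Let $\mathcal T,\mathcal T'$ be outputs of (3) for centers $u,u'$ and the same $m$. Then
$$\|\mathcal T-\mathcal T'\|^2\le\|u-u'\|^2+8\delta^2,\tag{7}$$
$$\|u-\mathcal T\|\le2\rho(u)+3\delta,\qquad\rho(u)\le6\|u-\mathcal T\|+18\delta,\tag{8}$$
$$G(z^j)\le3\rho(u)+6\delta\qquad(0\le j\le m),\tag{9}$$
$$\frac1m\sum_{j<m}\langle g^j,z^j-z'\rangle\le2\langle u-\mathcal T,u-z'\rangle+\delta^2\qquad(z'\in Z).\tag{10}$$

*Proof.* The argument of $\Pi$ in (3) is the convex combination
$$(1-\eta)\Big(z^j-\frac\eta{1-\eta}g^j\Big)+\eta u.$$
Let $\Delta$ denote the difference between two sequences obeying this recursion. Monotonicity, $\|\Delta g^j\|\le2$ and $\eta\le1/2$ give
$$\|\Delta z^{j+1}\|^2\le(1-\eta)\|\Delta z^j\|^2+\eta\big(\|\Delta u\|^2+8\delta^2\big).$$
Since $\|\Delta z^0\|\le\|\Delta u\|$, induction and convexity prove (7).

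By (2), the constant sequence $z^*=\mathcal J(u)$ obeys the recursion with center $u$ and subgradient $g^*$. Hence
$$\|z^j-z^*\|^2\le(1-\eta)^j\rho(u)^2+8\delta^2.$$
This proves (9), because $G(z^*)\le\rho(u)$ and $G$ is $2$-Lipschitz. Since $(1+e^{-1})/2\le(5/6)^2$, it also gives $\|\mathcal T-z^*\|\le\frac56\rho(u)+3\delta$. Both parts of (8) follow from the triangle inequality.

Finally, the same convex combination gives
$$\|z^{j+1}-z'\|^2\le(1-\eta)\|z^j-z'\|^2+\eta\|u-z'\|^2-2\eta\langle g^j,z^j-z'\rangle+2\eta^2.$$
Sum over $j$, and use $\|z^0-z'\|\le\|u-z'\|$ and convexity. The left side of (10) is then at most $\|u-z'\|^2-\|\mathcal T-z'\|^2+\delta^2$, which implies (10). ∎

### 4.2 Residual analysis

For a sequence $(e_k)_{k\in\mathbb Z}$ that vanishes for $k<0$, write
$$e[i,k)=\sum_{i\le l<k}e_l,\qquad (K*e)_k=\sum_{l<k}K(k-l)e_l,\qquad Q(k)=\sum_{i,l<k}K(|i-l|)\langle e_i,e_l\rangle.$$
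Then
$$Q(k+1)-Q(k)=K(0)\|e_k\|^2+2\langle e_k,(K*e)_k\rangle.\tag{11}$$

Exactly $(H-|i-l|)_+$ integer windows of length $H$ contain both $i$ and $l$. Separating the windows that have ended by time $k$ from the others gives
$$Q(k)=\tfrac12\|e[0,k)\|^2+A(k)+R(k),\tag{12}$$
where
$$A(k)=\kappa\sum_{H\in\mathcal H}H^{-3/2}\sum_{i\le k}\|e[i-H,i)\|^2,\qquad R(k)=\kappa\sum_{H\in\mathcal H}H^{-3/2}\sum_{s=1}^{H-1}\|e[k-s,k)\|^2.$$
The function $A$ is nondecreasing. The same count gives
$$(K*e)_k=\tfrac12e[0,k)+\kappa\sum_{H\in\mathcal H}H^{-3/2}\sum_{s=1}^{H-1}e[k-s,k).\tag{13}$$

**Lemma 2.** Let $\lambda\in(0,1]$ and $\omega\ge0$. Suppose $v_k=0$ for $k<0$, and $u_k=u_0-(K*v)_k$. Assume that for all $0\le k<\bar k$ and all integers $1\le h\le2\lambda^{-1/2}$, the differences $e_k=v_k-v_{k-h}$ and $U_k=u_k-u_{k-h}$ satisfy
$$2\langle e_k,U_k\rangle\ge\|e_k\|^2+\lambda\|U_k\|^2-\omega^2.\tag{14}$$
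Then $\|v_k\|\le500\,\omega$ for all $k<\bar k$.

*Proof.* Define
$$V=\max_{k<\bar k}\|v_k\|,\qquad b_h(k)=\frac1hv[k-h,k),\qquad M_h=\max_{k\le\bar k}\|b_h(k)\|,$$
so that $M_1=V$. Let $h_*$ be the least element of $\mathcal H$ that is at least $\lambda^{-1/2}$. Fix $h\in\mathcal H$ with $h\le h_*$.

For $e_k=v_k-v_{k-h}$ we have
$$U_k=-(K*e)_k,\qquad e[0,k)=hb_h(k),\qquad\|e[k-s,k)\|\le2V\min(s,h).$$
Summing geometric series in the definition of $R$ and in (13) yields
$$R(k)\le16\kappa V^2h^{3/2},\qquad\big\|U_k+\tfrac12hb_h(k)\big\|\le12\kappa V\sqrt h.\tag{15}$$

Put $\Phi=Q-A=\frac12h^2\|b_h\|^2+R$, and choose $k\in\{1,\dots,\bar k\}$ maximizing $\Phi$. Since $\Phi(0)=0\le\Phi(k)$, we have $\Phi(k)\ge\Phi(k-1)$. Apply (11) and (14), and keep only the term $H=h$ in the increment of $A$. This gives
$$0\le\Phi(k)-\Phi(k-1)\le\omega^2-\lambda\|U_{k-1}\|^2-\kappa\sqrt h\,\|b_h(k)-b_h(k-h)\|^2.\tag{16}$$

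By (15) and $\sqrt{32\kappa}=1/16$,
$$M_h\le\frac{\sqrt{2\Phi(k)}}h\le\|b_h(k)\|+\frac V{16}h^{-1/4}.$$
Moreover, $b_h(k)=b_{2h}(k)+\frac12\big(b_h(k)-b_h(k-h)\big)$. Using (16) and $1/(2\sqrt\kappa)\le46$, we obtain
$$M_h\le M_{2h}+\Big(46\omega+\frac V{16}\Big)h^{-1/4}.\tag{17}$$

For $h=h_*$, inequality (16) also gives $\|U_{k-1}\|\le\omega h$ and $\Phi(k)\le\Phi(k-1)+\omega^2$. By (15), $\|b_h(k-1)\|\le2\omega+24\kappa V$, and so
$$M_{h_*}\le4\omega+24\kappa V+\frac V{16}h_*^{-1/4}.$$
Add (17) over $h<h_*$. Since $\sum_{h\in\mathcal H}h^{-1/4}<6.3$, we get $V\le294\,\omega+0.4V$. ∎

### 4.3 Non-ergodic convergence rate

**Theorem 1.** Suppose Assumption 1 holds and $a\in[1/4,1/3]$. For every $t\ge1$, the test point $z_t$ and the report $\hat z_t$ of Algorithm 1 satisfy
$$G(z_t)\le CLD\,t^{-a},\qquad G(\hat z_t)\le CLD\,t^{-(1-2a)}.$$

*Proof.* In stage $i$ we have $\delta=2^{-i}$ and $\delta^2\le\lambda\le\delta$. Extend the stage to $k<0$ by setting $u_k=u_0$ and $\mathcal T_k=\mathcal T_0$, and by giving $v^\circ$ the coefficient $1$ in (5). Then $v_k=0$ for $k\le0$.

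*Test points.* In the notation of Lemma 2, equation (5) gives
$$U_k-e_k=(1-\lambda)(\mathcal T_k-\mathcal T_{k-h})+\gamma v^\circ\qquad\text{with }|\gamma|\le h/N.$$
By convexity and (7),
$$\|U_k-e_k\|^2\le(1-\lambda)\|U_k\|^2+8\delta^2+\frac{h^2\|v^\circ\|^2}{\lambda N^2}.$$
Thus (14) holds with $\omega=3\delta+2\|v^\circ\|/(\lambda N)$. Lemma 2 gives
$$\|v_k\|\le1500\,\delta+1000\cdot2^{-16}\|v^\circ\|.\tag{18}$$

Let $\rho_i$ be the value of $\rho(u_0)$ in stage $i$. By (8), $\|v^\circ\|\le2\rho_i+4\delta$. At $k=2N-1$ the last term of (5) vanishes, so (8) and (18) imply
$$\rho_{i+1}\le6\big(\|v_{2N-1}\|+\lambda\big)+18\delta\le\tfrac14\rho_i+C2^{-i}.$$
Since $\rho_1\le1$, induction gives $\rho_i\le C2^{-i}$. Hence $\|v_k\|$, $\|u_k-\mathcal T_k\|$ and $\rho(u_k)$ are at most $C\delta$ throughout the stage. By (9), every test point of the stage has gap at most $C\delta$.

*Reports.* The preceding bounds give $\|u_k\|\le C$ for $k<2N$. With $S_k=v[0,k)$, summation by parts yields
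$$u_0-u_k=K(1)S_k-\sum_{s\ge1}\big(K(s)-K(s+1)\big)S_{k-s}.$$
The coefficients in the sum are nonnegative and add up to $K(1)-1/2$. Taking $k<2N$ with $\|S_k\|$ maximal shows that $\|S_k\|\le C$. Since $v_{2N-1}$ is bounded, this holds for all $k\le2N$.

Now use (11) and (12) with $e=v$. The bound on $S_k$ gives $R(N)\le C$, so
$$Q(2N)-Q(N)\ge-\tfrac12\|S_N\|^2-R(N)\ge-C.$$
For every $z'\in Z$, it follows that
$$2\sum_{k=N}^{2N-1}\langle v_k,u_k-z'\rangle=2\langle S_{2N}-S_N,u_0-z'\rangle+K(0)\sum_{k=N}^{2N-1}\|v_k\|^2-Q(2N)+Q(N)\le C(1+N\delta^2).$$
For these $k$, we have $u_k-\mathcal T_k=v_k-\lambda\mathcal T_k$. By (1) and (10), the new report has gap at most $C(N^{-1}+\delta^2+\lambda)\le C\lambda$.

Stage $i$ has $2Nm\le C2^{i/a}$ rounds. Hence every round $t$ of this stage satisfies $2^{-i}\le Ct^{-a}$ and $\lambda\le Ct^{-(1-2a)}$. The previous stage's value of $\lambda$ is at most $4\lambda$, and the first stage has bounded length. Both claims follow. ∎

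## 5 Lower Bounds for Randomized Methods

The symbols $N$ and $m$ are redefined in this section. Let $N=4^J$ with $J\ge1$, and define the gap levels
$$\theta_l=2^l/N,\qquad0\le l\le J.$$
They range from $1/N$ to $1/\sqrt N$. Fix weights $\varphi_l$ and a number $\Lambda$ such that
$$0<\varphi_0\le\dots\le\varphi_J\le\tfrac14,\qquad\sum_{l=0}^J\frac{\theta_l}{\sqrt{\varphi_l}}\le\Lambda.\tag{19}$$
For $g\ge0$, let $l(g)$ be the least $l$ with $g\le\theta_l$, or $J$ if there is none. Put $\varphi(g)=\varphi_{l(g)}$.

**Theorem 2.** Fix weights satisfying (19), integers $n,T\ge1$, and $\beta\in(0,1)$. There is a distribution of instances satisfying Assumption 1, with $L=4+18\Lambda$, $D=3$ and $X=Y$ the unit ball of $\mathbb R^d$, that has the following property. For every method and every local oracle, with probability at least $1-\beta$, at least one of these statements holds:

1. All test points of the first $T$ rounds, and the report $\hat z_T$, have gap at least $1/(3N)$.
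2. $\sum_{t\le T}\varphi(G_t)>N/8$.

The dimension $d$ is polynomial in $N$, $1/\varphi_0$, $\Lambda$ and $\log(2nT/\beta)$.

In the construction, $N$ blocks of hidden directions must be discovered in order. A query of gap $g$ reveals a fraction at most $2\varphi(g)$ of the current block.

### 5.1 The hard function

Set $m=\lceil1/\varphi_0\rceil$, $s_l=\lceil\varphi_lm\rceil$ and $M=Nm$. Then
$$\varphi_lm\le s_l\le2\varphi_lm\le m/2.$$
Split $\{1,\dots,M\}$ into consecutive blocks $B_1,\dots,B_N$ of size $m$. For $w\in\mathbb R^M_+$, define its block masses and their tails by
$$r_k(w)=\sum_{j\in B_k}w_j,\qquad\xi_k(w)=\sum_{i>k}r_i(w)\qquad(1\le k\le N).$$

Let $W$ consist of all sums $w=w^0+\dots+w^J$ of nonnegative vectors such that
$$\sum_jw_j=N^{-1/2},\qquad w^l_j\le\frac{r_k(w^l)}{s_l}\quad(j\in B_k),\qquad\|r(w^l)\|\le9\theta_l.\tag{20}$$
We call $w^l$ the $l$th layer. Lower layers may concentrate on fewer coordinates, but they have less capacity. The last constraint is automatic for layer $J$.

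The set $W$ is compact and convex. It contains every nonnegative vector of total mass $N^{-1/2}$ that is constant on each block. By (20), $m\|w^l\|^2\le m\|r(w^l)\|^2/s_l\le81\theta_l^2/\varphi_l$. Also, $r_k=\xi_{k-1}-\xi_k$ with $\xi_0=N^{-1/2}$. Hence, for $w,w'\in W$,
$$\sqrt m\,\|w\|\le9\Lambda,\qquad\|r(w)-r(w')\|\le2\|\xi(w)-\xi(w')\|.\tag{21}$$

Put
$$\zeta=\frac1{50N},\qquad\tau=\frac{\zeta}{2M\sqrt m+4\sqrt N+9\Lambda\sqrt M}.$$
For $x\in\mathbb R^N$ and $y\in\mathbb R^M$, define
$$f^\circ(x,y)=\min_{w\in W}\Big\{\sqrt m\sum_jw_j(y_j+2\tau j)+4\big\|(|x-\xi(w)|-\tau)_+\big\|\Big\}-9\Lambda\big\|(-y-\tau)_+\big\|.\tag{22}$$

The expression in braces is jointly convex in $(x,w)$ and affine in $y$. Thus $f^\circ$ is convex–concave. It is $4$-Lipschitz in $x$ and $18\Lambda$-Lipschitz in $y$. Replacing $\tau$ by $0$ changes both $f^\circ$ and the expression in braces by at most $\zeta$.

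Let $G^\circ$ be the gap of $f^\circ$ on the product of the unit balls, and set
$$P(x)=\min_{w\in W}\{\|r(w)\|+4\|x-\xi(w)\|\},\qquad\Psi(x,y)=P(x)+9\Lambda\|y_-\|.$$

**Lemma 3.**

(a) On the unit balls, $G^\circ\ge\Psi-1/N-2\zeta$. If also $|x_{N/2}|<\tau$, then $G^\circ\ge1/(3N)$.

(b) If $\|y\|\le3/2$, every minimizer $w$ in (22) satisfies $\|r(w)\|\le4(\Psi(x,y)+\zeta)$.

*Proof.* (a) First take $\tau=0$. Let the maximizing player use vectors equal to $c_k/\sqrt m$ on $B_k$, where $c\ge0$ and $\|c\|\le1$. The linear term becomes $\langle c,r(w)\rangle$. By the minimax theorem, the best such vector obtains the value $P(x)$.

Let the minimizing player use $\xi(\bar w)$, where $\bar w$ is the constant vector in $W$. This point has norm at most $1$, and $\sqrt m\|\bar w\|=1/N$. Its value is therefore at most $1/N-9\Lambda\|y_-\|$. Restoring $\tau$ proves the first claim.

For every $w\in W$, the Cauchy–Schwarz inequality on the first $N/2$ blocks gives
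$$\|r(w)\|\ge\sqrt{2/N}\,\big(N^{-1/2}-\xi_{N/2}(w)\big).$$
If $|x_{N/2}|<\tau$, then $\|x-\xi(w)\|\ge\xi_{N/2}(w)-\tau$, so $P(x)\ge\sqrt2/N-4\tau$. Thus
$$G^\circ\ge(\sqrt2-1)/N-3\zeta\ge1/(3N).$$

(b) Let $w^*$ attain $P(x)$, and write $r=r(w)$ and $r^*=r(w^*)$. We modify $w$ into $w'\in W$ with block masses $r^*$. In a block with $r_k^*<r_k$, scale all layers by $r_k^*/r_k$. In every other block, add the missing mass uniformly to layer $J$. Both operations preserve (20).

The removed mass is coordinatewise at most $w$. By (21),
$$\sqrt m\,\langle w'-w,y\rangle\le9\Lambda\|y_-\|+\tfrac32\|r^*-r\|.$$
Put $e=\|x-\xi(w)\|$ and $e^*=\|x-\xi(w^*)\|$, so that $\|r^*-r\|\le2(e+e^*)$. Comparing $w$ with $w'$ in (22) gives
$$4e\le4e^*+3(e+e^*)+9\Lambda\|y_-\|+2\zeta.$$
Hence $e\le7e^*+9\Lambda\|y_-\|+2\zeta$, and
$$\|r\|\le\|r^*\|+16e^*+18\Lambda\|y_-\|+4\zeta\le4(\Psi+\zeta).\qquad∎$$

### 5.2 Information revealed by one query

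**Lemma 4.** Let $(k-1)m\le q\le(k-1)m+m/2$. Suppose $|x_i|<\tau$ for $i\ge k$, and $|y_j|<\tau$ for $j>q$. If a minimizer $w$ in (22) has $\|r(w)\|\le9\theta_l$, then it is supported on $\{1,\dots,q+s_l\}$.

*Proof.* The costs $y_j+2\tau j$ are strictly increasing for $j>q$.

Suppose $w$ has mass beyond $B_k$. Move all of that mass to layer $J$, uniformly over $q+1,\dots,q+s_J$. These indices lie in $B_k$, and (20) is preserved. The linear cost strictly decreases. The tails $\xi_i$ are unchanged for $i<k$ and become zero for $i\ge k$, so the distance term does not increase. This contradicts optimality.

Next, merge all layers above $l$ into layer $l$. This preserves (20), because the numbers $s_l$ are nondecreasing and $\|r(w)\|\le9\theta_l$.

Suppose a layer $l'\le l$ has positive mass at some $j\in B_k$ with $j>q+s_l$. Since $s_l\ge s_{l'}$, one of the coordinates $q+1,\dots,q+s_l$ is below its cap $r_k(w^{l'})/s_{l'}$. Moving a little mass there from $j$ preserves all block masses and lowers the cost. This is again a contradiction. ∎

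*Proof of Theorem 2.* We hide the coordinates by random rotations, as in [17, 18, 19]. Let $\mathsf A\in\mathbb R^{d\times N}$ and $\mathsf B\in\mathbb R^{d\times M}$ be independent, uniformly distributed matrices with orthonormal columns. Set
$$f(x,y)=f^\circ(\mathsf A^\top x,\mathsf B^\top y).$$
Assumption 1 holds with the stated $L$ and $D$, and $G(x,y)=G^\circ(\mathsf A^\top x,\mathsf B^\top y)$.

We define a simulated run with a state $(k,q)$, initially $(1,0)$. In this state, the first $k-1$ columns of $\mathsf A$ and the first $q$ columns of $\mathsf B$ are *revealed*. The other columns are *hidden*. A round has four steps.

1. For each test point, form its coordinate vector $\tilde z$, with all hidden coordinates set to zero.
2. Let $l_t$ be the least $l$ such that $4(\Psi(\tilde z)+3\zeta)\le9\theta_l$ for all $n$ test points. If there is none, let $l_t=J$.
3. Increase $q$ by $s_{l_t}$. Answer the queries using the following truncation of (22): restrict $w$ to $\{1,\dots,q\}$, and set $x_i=0$ for $i\ge k$ and $y_j=0$ for $j>q$. If the restricted set is empty, give a fixed answer.
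4. If $q>(k-1)m+m/2$, declare the block complete and replace $(k,q)$ by $(k+1,km)$.

Stop after $T$ rounds, or as soon as $N/2$ blocks are complete.

Every decision in this run depends only on the seed and the revealed columns. Conditional on those, each hidden column is uniform on the unit sphere of a subspace of dimension at least $d-M$. Its inner product with a fixed point of the unit ball has absolute value at least $\tau$ with probability at most $2e^{-(d-M)\tau^2/2}$ [20, Lemma 2.2]. Take
$$d=M+\Big\lceil2\tau^{-2}\log\frac{4M(nT+1)}\beta\Big\rceil.$$
By a union bound, with probability at least $1-\beta$, every test point and the final report have all their hidden coordinates smaller than $\tau$ in absolute value when they are chosen. We work on this event.

Setting those coordinates to zero changes $\Psi$ by at most $\zeta$. In a small neighborhood of each test point, the hidden coordinates are still smaller than $\tau$, we have $\|y\|\le3/2$, and $\Psi\le\Psi(\tilde z)+2\zeta$. By Lemma 3(b), every minimizer there satisfies $\|r(w)\|\le9\theta_{l_t}$. If $l_t=J$, this bound is automatic.

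Lemma 4 now shows that $f$ agrees with its truncation in that neighborhood. The oracle is local, so the real and simulated runs coincide up to the stopping time.

If $G_t\le\theta_l$, Lemma 3(a) gives
$$4(\Psi(\tilde z)+3\zeta)\le4(\theta_l+1/N+6\zeta)\le9\theta_l.$$
Thus $l_t\le l(G_t)$, and $s_{l_t}\le2m\varphi(G_t)$.

Completing a block requires increments totaling more than $m/2$. If $N/2$ blocks are completed, statement 2 follows. Otherwise, column $N/2$ of $\mathsf A$ remains hidden, and Lemma 3(a) gives statement 1. ∎

### 5.3 The optimal tradeoff

We use two families of weights. For $p>0$ with $p\ne2$, let
$$\Lambda_p=4+\big(1-2^{-|p/2-1|}\big)^{-1}.$$
Note that $\theta_{l(g)}\le\max(2g,1/N)$.

For $p<2$, take $\varphi_l=N^{p/2-1}\theta_l^p\le1/N$. Then $\theta_l/\sqrt{\varphi_l}=(\theta_l\sqrt N)^{1-p/2}$. Thus (19) holds with $\Lambda=\Lambda_p$, and
$$\varphi(g)\le N^{p/2-1}\big(N^{-p}+(2g)^p\big).\tag{23}$$

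For $p>2$ and $\theta\ge1/N$, take $\varphi_l=\min\{1/N,\ \theta^{2-p}\max(\theta_l,\theta)^p\}$. The sum in (19) is at most
$$\sum_l\theta_l\sqrt N+\sum_{\theta_l\le\theta}\frac{\theta_l}\theta+\sum_{\theta_l>\theta}\Big(\frac\theta{\theta_l}\Big)^{p/2-1}\le\Lambda_p,$$
and
$$\varphi(g)\le\min\big\{1/N,\ \theta^2+\theta^{2-p}(2g)^p\big\}.\tag{24}$$

**Theorem 3.** Let $a\in(0,1/2)$, $0<\varepsilon\le\delta$, $\beta>0$ and $n,T\ge1$. Consider a randomized method with a local oracle. Suppose that, on every instance satisfying Assumption 1 in every dimension, with probability at least $\beta$,
$$G_t\le LD\,\delta\,(T/t)^a\quad(1\le t\le T),\qquad G(\hat z_T)\le LD\,\varepsilon.$$
Then
$$T\ge c_a\max\Big\{\frac1{\varepsilon^2},\ \frac1{\varepsilon\delta^2}\Big\}.$$

*Proof.* Put $p=1+1/(2a)$, so that $p>2$ and $ap<1$. Let $\ell=3(4+18\Lambda_p)$, which is the product $LD$ in Theorem 2. If $\ell\varepsilon\ge1/12$, the claim follows from $T\ge1$ for small enough $c_a$.

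Otherwise, let $N\ge4$ be the largest power of $4$ with $3N\ell\varepsilon<1$. Then $1/N\le12\ell\varepsilon$, so we may use (24) with $\theta=12\ell\delta$.

Apply Theorem 2 with failure probability $\beta/2$. Some outcome satisfies both its conclusion and the assumed guarantees. The accuracy of the report excludes statement 1. Hence
$$\frac N8<\sum_{t\le T}\varphi(G_t)\le\min\Big\{\frac TN,\ T\theta^2\Big(1+\frac1{1-ap}\Big)\Big\}.$$
Since $N\ge1/(12\ell\varepsilon)$, the claim follows. ∎

**Corollary 1.** Let $0<a\le b$. Under Assumption 1, the dimension-free guarantees
$$G_t=O(LD\,t^{-a}),\qquad G(\hat z_t)=O(LD\,t^{-b})$$
can hold for all $t$ simultaneously, with a fixed positive probability, if and only if
$$b\le\tfrac12\qquad\text{and}\qquad2a+b\le1.$$
In that case, a deterministic method attains them. No method has such a uniform guarantee with $G_t=o(LD\,t^{-1/3})$. No method whose reports have gap $O(LD\,t^{-1/2})$ has one with $G_t=o(LD\,t^{-1/4})$.

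*Proof.* For sufficiency, apply Theorem 1 with parameter $\max(a,1/4)$. For necessity, apply Theorem 3 with $\delta$ and $\varepsilon$ proportional to $T^{-a}$ and $T^{-b}$. If $a\ge1/2$, first weaken it to $2/5$.

For the last two claims, use Theorem 3 with exponent $2/5$. A uniform bound $o(t^{-1/3})$ permits $\delta=\varepsilon=o(T^{-1/3})$, with a test point of round $T$ as the report. The other case permits $\delta=o(T^{-1/4})$ and $\varepsilon=O(T^{-1/2})$. Both contradict $T\varepsilon\delta^2\ge c_{2/5}$. ∎

**Remark 2.** Suppose $f=\frac1n\sum_if_i$ is distributed over a connected graph of diameter $\Delta\ge1$, and each $f_i$ satisfies Assumption 1. The agents can run identical copies of Algorithm 1, averaging subgradients over a spanning tree in $2\Delta$ rounds per step. After $t$ communication rounds, all current test points have gap $O(LD(\Delta/t)^{1/3})$. Taking $f_i=f$ in the lower bound shows that the order in $t$ is optimal on every fixed network. We do not claim that the dependence on $\Delta$ is optimal.

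## 6 Extension to Expected and Cumulative Gaps

A bound in expectation permits occasional inaccurate test points. Randomization can exploit this by making exploratory rounds rare. This device is used for bandit games in [13].

For $p>0$, set
$$\alpha_p=\frac2{4+\min(p,2)}.$$

**Theorem 4.** Consider instances satisfying Assumption 1.

(a) For every $p>0$, there is a method using one subgradient per round such that
$$\big(\mathbb E\,G_t^p\big)^{1/p}\le C_pLD\,t^{-\alpha_p}\qquad(t\ge1).$$
For $p<2$, there is also a deterministic method with $\sum_{t\le T}G_t^p\le C_p(LD)^pT^{1-p\alpha_p}$ for all $T$.

(b) Let $p\ne2$. For every $n,T$ and every randomized method with a local oracle, there is an instance, of sufficiently large dimension, on which
$$\sum_{t\le T}G_t^p\ge c_p(LD)^pT^{1-p\alpha_p}$$
with probability at least $1/2$.

*Proof.* (a) For $p\ge2$, use Theorem 1 with $a=1/3$. Let $p<2$, and normalize $LD=1$. Split the rounds into consecutive intervals $I_s$ of length $\lceil s^{p/4}\rceil$.

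At one uniformly random round of $I_s$, make the $s$th query of Algorithm 1 with $a=1/4$. In the other rounds of $I_s$, test the report available after $s-1$ queries and ignore the answer. For $t\in I_s$, Theorem 1 gives
$$\mathbb E\,G_t^p\le C_p\big(s^{-p/4}s^{-p/4}+s^{-p/2}\big).$$
Since $t\le2s^{1+p/4}$, this proves the first claim.

Wherever the exploratory round is placed, $I_s$ contributes at most $C_ps^{-p/4}$ to the sum of the $G_t^p$. At most $C_pT^{4/(4+p)}$ intervals meet $[1,T]$. Summation proves the second claim.

(b) Let $N$ be the least power of $4$ with $N^{1/\alpha_p}\ge16T$. Use (23) if $p<2$, and (24) with $\theta=1/N$ if $p>2$. In both cases,
$$\varphi(g)\le N^{p+1-1/\alpha_p}\big(N^{-p}+(2g)^p\big).$$
Apply Theorem 2 with $\beta=1/2$. Statement 1 gives $\sum_tG_t^p\ge T(3N)^{-p}$. Statement 2 gives
$$\sum_{t\le T}(2G_t)^p>N^{-p}\Big(\frac{N^{1/\alpha_p}}8-T\Big)\ge TN^{-p}.$$
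Here $N\le4(16T)^{\alpha_p}$, and $LD$ depends only on $p$. Averaging over the distribution selects a single instance. ∎

**Remark 3.** For $p<3$ we have $p\alpha_p<1$. If also $p\ne2$, part (b) therefore excludes a uniform moment bound $o(t^{-\alpha_p})$. The same holds for $p\ge3$, by comparison with $p=5/2$. For $p=2$, letting $p\uparrow2$ shows that the exponent $1/3$ is optimal, but a subpolynomial improvement is not excluded.

At $p=1$, randomized methods have the optimal expected gap $\Theta(t^{-2/5})$, whereas deterministic methods are limited to $\Theta(t^{-1/3})$.

## 7 Conclusion

In convex minimization, double averaging gives accurate test points at the optimal rate. In nonsmooth saddle-point problems, no method can do this with dimension-free constants, even with exact local information, randomization and parallel queries. We have determined the attainable pairs of rates for test points and reports, and matched them with a deterministic subgradient method.

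The constants in Algorithm 1 were chosen to keep the proofs short, and we have not tested it numerically. The exact order of the second moment and the best dependence on the network are not settled here. Our lower bounds do not address fixed dimension.
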